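\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ind}[1]{[\![\,{#1}\,]\!]}
\def\sign{{\rm sign}}
\def\Rbb{\mathbb{R}}
\def\Ebb{\mathbb{E}}
\def\Ehat{\widehat{\mathbb{E}}}
\def\Xcal{\mathcal{X}}
\def\Ccal{\mathcal{C}}
\def\Ecal{\mathcal{E}}
\def\Elow{\underline{\mathcal{E}}}
\def\Hcal{\mathcal{H}}
\def\Rcal{\mathcal{R}}
\def\Ucal{\mathcal{U}}
\def\Wcal{\mathcal{W}}
\def\fh{\widehat{f}}
\def\gh{\widehat{g}}
\def\bh{\widehat{b}}
\def\bt{\widetilde{b}}
\def\rh{\widehat{\rho}}
\def\eps{\varepsilon}

\begin{document}
\title{Necessary and Sufficient Conditions for Bayes Risk Consistency of Learning with Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

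\begin{abstract}
A binary classifier can be learned by separating two uncertainty sets, one for each label.
Kanamori, Takeda and Suzuki showed that, for sets defined by the conjugate of a loss function,
this method is dual to an extension of $\nu$-SVM. They gave sufficient conditions for the Bayes
risk consistency of its kernel version, and left open the case of the hinge and logistic losses.
In this paper, we determine exactly when their algorithm is consistent. Consistency holds for all
universal kernels and all distributions if and only if the loss grows faster than linearly, the
loss is differentiable on an explicit half-line, and the norm bound $\lambda_m$ for $m$ samples
tends to infinity with $\lambda_m=O(\sqrt m)$. No assumption on label noise or covering numbers
is needed, and the range of $\lambda_m$ is the same for all losses. For a loss with finite
asymptotic slope $s$, and for any Bayes risk below $1/s$, the worst-case limiting error rate is
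exactly $1/s$. Thus the consistency theorem extends neither to the hinge loss nor to the logistic
loss. For the logistic loss, consistency is recovered by letting its scale diverge at any rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Most algorithms for binary classification minimize the empirical mean of a convex function of the
margin. The functions that lead to the Bayes risk are known: they are those with a negative
derivative at the origin \cite{BJM}. With a universal kernel and suitable regularization, they
yield consistent classifiers \cite{Steinwart05,Zhang}.

A second family of algorithms assigns a convex set, called an uncertainty set, to each label, and
separates the two sets. The best-known member is $\nu$-SVM \cite{Scholkopf}, whose uncertainty sets
are reduced convex hulls \cite{BB}. Kanamori, Takeda and Suzuki \cite{KTS,KTSj} connected the two
families. When the uncertainty sets are defined by the conjugate of a loss $\ell$, the geometric
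problem is dual to minimizing
\begin{align}
 -2\rho+\frac1m\sum_{i=1}^m\ell\bigl(\rho-y_i(f(x_i)+b)\bigr)
 \quad\text{over}\quad \|f\|_{\Hcal}\le\lambda_m,\ \ b,\rho\in\Rbb .
 \label{eq:primal}
\end{align}
Since $\rho$ is learned, the margin function $\ell(\rho-\cdot)$ depends on the data, and the theory
of \cite{BJM} does not apply directly.

The main result of \cite{KTS} (Theorems 2 and 3 there) is that a solution of \eqref{eq:primal},
with the bias refitted on a second sample, is Bayes risk consistent. It requires the following.
\begin{itemize}\itemsep0pt
 \item[(a)] The Bayes risk $\Ecal^*$ is positive.
 \item[(b)] The asymptotic slope $s=\lim_{z\to\infty}\ell(z)/z$ is infinite.
 \item[(c)] The loss has a positive derivative at each point of $[-\ell(0)/2,\infty)$.
 \item[(d)] The calibration functions of $\ell(\rho-\cdot)$, $\rho\ge-\ell(0)/2$, have a common
 positive minorant.
 \item[(e)] $\lambda_m\to\infty$, and a covering number bound tends to zero.
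\end{itemize}
Condition (e) always forces $\lambda_m=o(\sqrt m)$. It forces $\lambda_m=o(m^{1/4})$ for the
truncated quadratic loss and $\lambda_m=O(\log m)$ for the exponential loss. Relaxing the
assumptions so as to admit the hinge and logistic losses is posed as a problem in \cite{KTS}.

Other works treat special cases or related criteria. Steinwart \cite{Steinwart03} showed that the
limiting error rate of $\nu$-SVM is at most $\nu-\Ecal^*$ when $\nu>2\Ecal^*$. Fan et al.\
\cite{Fan} obtained a bound of the same form for the average top-$k$ SVM, and gave a sufficient
and a separate necessary condition for calibration of the average top-$k$ loss. After minimization
over $\rho$, the objective \eqref{eq:primal} is, up to normalization, an optimized certainty
equivalent \cite{BT}. Lee, Park and Shin \cite{Lee} proved Rademacher bounds for such criteria in
terms of a Lipschitz constant and the range of the loss. To our knowledge, the losses for which
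\eqref{eq:primal} is consistent have not been characterized.

Our aim is to give this characterization. Let $\ell'_+$ be the right derivative of $\ell$, and
define
\begin{align}
 I_\ell=\Bigl\{\frac{u+v}{2}\;:\;u,v\in\Rbb,\ \frac1{\ell'_+(u)}+\frac1{\ell'_+(v)}<1\Bigr\}.
 \label{eq:I}
\end{align}
We prove that the algorithm is consistent for all universal kernels and all distributions if and
only if
\begin{align}
 s=\infty,\qquad \ell\text{ is differentiable at every point of }I_\ell,\qquad
 \lambda_m\to\infty,\qquad \lambda_m=O(\sqrt m).
 \label{eq:conditions}
\end{align}
Hence (a) and (d) can be dropped, (c) and (e) are replaced with their weakest possible forms, and
(b) is necessary. We also find what happens when $s$ is finite. Under the other three conditions,
the limiting error rate is at most $\max\{\Ecal^*,1/s\}$, and this is sharp at every value of
$\Ecal^*$. For $\nu$-SVM with $\nu>2\Ecal^*$, refitting the bias gives the bound $\nu/2$, whose
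excess over $\Ecal^*$ is half that of $\nu-\Ecal^*$.

Section~\ref{sec:prelim} recalls the algorithm. Section~\ref{sec:calib} relates the expected loss
to the error rate. Consistency is proved in Section~\ref{sec:upper}. Section~\ref{sec:lower} shows
that the conditions are necessary and states the characterization, Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} contains closing remarks, and the proofs are collected in the Appendix.

We use the following notation. The indicator of a statement $A$ is $\ind{A}$. We write
$t_+=\max\{t,0\}$ and $[t]_B=\max\{-B,\min\{t,B\}\}$, and we set $\sign(0)=+1$, $1/0=\infty$ and
$1/\infty=0$. The subdifferential of $\ell$ is $\partial\ell(z)=[\ell'_-(z),\ell'_+(z)]$, and its
conjugate is $\ell^*(\alpha)=\sup_z\{\alpha z-\ell(z)\}$. The norm of $\Hcal$ is written $\|\cdot\|$.

\section{Preliminaries}
\label{sec:prelim}
Let $(X,Y)$ have the distribution $P$ on $\Xcal\times\{+1,-1\}$, and let $\eta(x)=P(Y=+1|X=x)$.
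The error rate of a measurable $g:\Xcal\to\Rbb$ is $\Ecal(g)=P(\sign(g(X))\ne Y)$. Its infimum is
the Bayes risk $\Ecal^*=\Ebb[\min\{\eta(X),1-\eta(X)\}]$, and
\begin{align}
 \Ecal(g)-\Ecal^*=\Ebb\bigl[\beta_g(X)\,|2\eta(X)-1|\bigr],\qquad
 \beta_g(x)=\ind{\sign(g(x))\ne\sign(2\eta(x)-1)}.
 \label{eq:excess}
\end{align}
The error rate under the best bias is $\Elow(f)=\inf_{b\in\Rbb}\Ecal(f+b)$.\footnote{In \cite{KTS}
the value $g(x)=0$ is an error for both labels. The quantity $\Elow(f)$ is the same under that
convention, and so are our results on the output $\fh+\bt$ defined below.}

\subsection{Loss functions}
A \emph{loss} is a convex, non-decreasing function $\ell:\Rbb\to[0,\infty)$ whose asymptotic slope
$s$ lies in $(2,\infty]$. The case $s\le2$ is degenerate, because \eqref{eq:primal} is then
unbounded below whenever the two labels have different frequencies. Adding a constant to $\ell$
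does not affect the solutions, so we normalize $\inf\ell=0$.

All subgradients of $\ell$ lie in $[0,s]$, and each number in $(0,s)$ is a subgradient at some
point. We have $\ell^*\ge-\ell(0)$, and $\ell^*$ is bounded on $[0,s']$ for each $s'<s$. By
distinguishing $t>B$ from $t\le B$, we obtain the clipping inequality
\begin{align}
 \ell(\rho-[t]_B)\le\ell(\rho-t)+\ell(\rho-B),\qquad B>0,
 \label{eq:clip}
\end{align}
in which the last term vanishes as $B\to\infty$. The expected loss and its infimum over measurable
$g$ and real $\rho$ are
\[
 \Rcal(g,\rho)=-2\rho+\Ebb[\ell(\rho-Yg(X))],\qquad \Rcal^*=\inf_{g,\rho}\Rcal(g,\rho)\le\ell(0).
\]
For $\rho>0$ and $g=\rho\,\sign(2\eta-1)$ we have $\Rcal(g,\rho)\le\ell(0)-2\rho(1-s\Ecal^*)$ when
$s$ is finite. Therefore
\begin{align}
 \Ecal^*<1/s\quad\Longrightarrow\quad\Rcal^*=-\infty .
 \label{eq:unbounded}
\end{align}

\subsection{Kernel-based learning with uncertainty sets}
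The following assumption of \cite{KTS} is made whenever a kernel appears.
\begin{assumption}[universal kernel]
 \label{as:kernel}
 $\Xcal$ is a compact metric space, and $k$ is a continuous kernel on $\Xcal$ whose reproducing
 kernel Hilbert space $\Hcal$ is dense in $C(\Xcal)$.
\end{assumption}
We put $k_x=k(\cdot,x)$ and $K=\max_x\|k_x\|$. By density, functions in $\Hcal$ take arbitrary
values on any finite set, so Gram matrices of distinct points are invertible.

Let $T_1=\{(x_i,y_i)\}_{i=1}^m$ be the first $m$ terms of an i.i.d.\ sequence from $P$, and let
$\Ehat$ be the mean over $T_1$. The indices with positive and negative labels form the sets $M_p$
and $M_n$. Let $T_2$ be an independent sample of size $n_m$, where $n_m\to\infty$. Given a
deterministic sequence $\lambda_m>0$, the algorithm is as follows.
\begin{description}\itemsep0pt
 \item[Step 1.] Take a solution $(\fh,\bh,\rh)$ of \eqref{eq:primal}. If there is none, set $\fh=0$.
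 \item[Step 2.] Take $\bt$ minimizing the error rate of $\fh+b$ on $T_2$, and output $\fh+\bt$.
\end{description}
Our results hold for every measurable choice of the solutions. We write $\gh=\fh+\bh$. The
algorithm is \emph{consistent} for $k$ and $P$ if $\Ecal(\fh+\bt)\to\Ecal^*$ in probability.

Given $T_1$, the classifiers $\sign(\fh+b)$ produce at most $n+1$ patterns on $n$ points. By the
Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, their error rates on $T_2$ are all within
$t$ of the true ones, except with probability $8(n_m+1)e^{-n_mt^2/32}$. Hence
\begin{align}
 0\le\Ecal(\fh+\bt)-\Elow(\fh)\longrightarrow0
 \label{eq:step2}
\end{align}
in probability, and almost surely if $n_m/\log m\to\infty$. So it suffices to study $\Elow(\fh)$.

To describe the dual problem, let $\Wcal$ be the set of $w\in[0,\infty)^m$ with
$\sum_{i\in M_p}w_i=\sum_{i\in M_n}w_i=m$, and define
\[
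 v(w)=\frac1m\sum_{i=1}^mw_iy_ik_{x_i},\qquad
 D(w)=\frac1m\sum_{i=1}^m\ell^*(w_i)+\lambda_m\|v(w)\| .
\]
Minimizing $D$ over $\Wcal$ amounts to minimizing $c_p+c_n+\lambda_m\|f_p-f_n\|$ over
$f_o\in\Ucal_o[c_o]$ and $c_o\in\Rbb$, $o\in\{p,n\}$, with the uncertainty sets
\[
 \Ucal_o[c]=\Bigl\{\frac1m\sum_{i\in M_o}w_ik_{x_i}\;:\;w_i\ge0,\ \sum_{i\in M_o}w_i=m,\
 \frac1m\sum_{i\in M_o}\ell^*(w_i)\le c\Bigr\}.
\]
The next lemma is the duality of \cite{KTS}, stated for all slopes. Appendix~\ref{app:dual}
contains a short proof.
\begin{lemma}
 \label{lem:dual}
 If $\min\{|M_p|,|M_n|\}/m>1/s$, then \eqref{eq:primal} has a solution. For every solution there
 is a minimizer $w$ of $D$ over $\Wcal$ such that $w_i\in\partial\ell(\rh-y_i\gh(x_i))$ for all
 $i$, and such that $\fh=\lambda_mv(w)/\|v(w)\|$ whenever $v(w)\ne0$.
\end{lemma}
When $v(w)=0$, the function $\fh$ need not vanish, and it has to be computed from
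\eqref{eq:primal}. The pseudocode of \cite{KTS} returns zero in this case, whereas the theorems of
\cite{KTS} concern solutions of \eqref{eq:primal}. We follow the theorems.

\section{Relation between Expected Loss and Error Rate}
\label{sec:calib}
Since $s>2$ and $\ell'_+$ is non-decreasing, the set $I_\ell$ in \eqref{eq:I} is a half-line
unbounded above. It may or may not contain its endpoint.
\begin{assumption}[differentiability]
 \label{as:diff}
 The loss $\ell$ is differentiable at every point of $I_\ell$.
\end{assumption}
This is weaker than condition (c). Indeed, convexity gives $u\ge-\ell(0)/\ell'_+(u)$ when
$\ell'_+(u)>0$, and so $I_\ell\subset[-\ell(0)/2,\infty)$.

In terms of the uncertainty sets, Assumption~\ref{as:diff} says that $\ell^*$ has no linear piece
whose slope belongs to $I_\ell$. As $\ell'_+>1$ on $I_\ell$, it holds if $\ell^*$ is strictly convex
on $(1,s)$. The condition $s=\infty$ says that $\ell^*$ is finite on $[0,\infty)$, so that
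$\Ucal_o[c]$ fills the convex hull for large $c$.

As in \cite{BJM,KTS}, we define, for $\eta,\theta\in[0,1]$,
\begin{gather*}
 C(\eta,\rho,z)=\eta\,\ell(\rho-z)+(1-\eta)\,\ell(\rho+z),\\
 H(\eta,\rho)=\inf_{z\in\Rbb}C(\eta,\rho,z),\qquad
 \psi(\theta,\rho)=\ell(\rho)-H\bigl(\tfrac{1+\theta}2,\rho\bigr).
\end{gather*}
Clearly $0\le H(\eta,\rho)\le\ell(\rho)$. The second inequality is strict exactly when the
uninformative value $z=0$ is not optimal. In \cite{KTS}, strictness for $\eta\neq1/2$ is required
uniformly over all $\rho\ge-\ell(0)/2$. We need it only at optimal values of $\rho$, where it is
supplied by the following lemma. The proofs for this section are in Appendix~\ref{app:calib}.
\begin{lemma}
 \label{lem:key}
 Suppose that Assumption~\ref{as:diff} holds. Let $\pi$ be a probability measure on $[0,1]$, and
 let $\rho$ minimize $F(r)=-2r+\int H(\eta,r)\,\pi(d\eta)$. Then $H(\eta,\rho)<\ell(\rho)$ for
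 $\pi$-almost every $\eta\ne1/2$.
\end{lemma}

For $0<\theta\le1$, let
\[
 \Psi(\theta)=\inf\{\Rcal(g,\rho)-\Rcal^*\;:\;\Ecal(g)-\Ecal^*\ge\theta\}\in[0,\infty],
\]
where the infimum is over all input spaces, distributions, functions $g$ and numbers $\rho$. This
is the best distribution-free lower bound on the excess loss.
\begin{theorem}
 \label{thm:calib}
 \begin{enumerate}
  \item Under Assumption~\ref{as:diff}, $\Psi(\theta)>0$ for all $\theta\in(0,1]$.
  \item If $\psi(\theta,\cdot)$ is non-decreasing on $\Rbb$ for every $\theta$, then for $0<\theta<1$,
  \begin{align}
   \Psi(\theta)=\frac{1+\theta}2\,\ell^*\Bigl(\frac2{1+\theta}\Bigr)
   +\frac{1-\theta}2\,\ell^*\Bigl(\frac2{1-\theta}\Bigr)-\ell^*(2).
   \label{eq:Psi}
  \end{align}
 \end{enumerate}
\end{theorem}

\begin{example}[truncated quadratic and exponential losses]
 For $\ell(z)=(1+z)_+^2$ we have $\psi(\theta,\rho)=\theta^2(1+\rho)_+^2$, and thus
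 $\Psi(\theta)=\theta^2/(1-\theta^2)$. The minorant used in \cite{KTS} is $\theta^2/4$.
 For $\ell(z)=e^z$ we have $\psi(\theta,\rho)=(1-\sqrt{1-\theta^2})e^\rho$, and thus
 $\Psi(\theta)=-\log(1-\theta^2)$.
\end{example}

\section{Statistical Consistency of Kernel-based Learning Algorithm}
\label{sec:upper}
We now bound the limiting error rate. The proofs are in Appendices~\ref{app:lemmas} and
\ref{app:upper}.

\subsection{Approximation and Uniform Convergence}
The first lemma is essentially Lemma 3 of \cite{KTS}, except that $\Rcal^*=-\infty$ is allowed.
\begin{lemma}
 \label{lem:approx}
 For every $P$, $\inf\{\Rcal(f,\rho):f\in\Hcal,\ \rho\in\Rbb\}=\Rcal^*$.
\end{lemma}
The second lemma compares the true and empirical distributions of the margin, in the manner of
Koltchinskii and Panchenko \cite{KP}. The usual Rademacher bound covers balls of radius
$o(\sqrt m)$. We reach the order $\sqrt m$ by treating a finite-dimensional part of $\Hcal$ separately.
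\begin{lemma}
 \label{lem:uniform}
 Let $\Phi$ be the set of non-increasing $1$-Lipschitz functions $\Rbb\to[0,1]$. For every $P$ and
 $A>0$, almost surely
 \[
  \sup_{\phi\in\Phi,\ \|f\|\le A\sqrt m,\ b\in\Rbb}(\Ebb-\Ehat)\bigl[\phi(Y(f(X)+b))\bigr]
  \longrightarrow0 .
 \]
\end{lemma}

\subsection{Convergence of Error Rate}
\begin{theorem}
 \label{thm:upper}
 Let $\lambda_m\to\infty$ and $\lambda_m=O(\sqrt m)$. Let $P$ be any distribution, and suppose that
 Assumption~\ref{as:diff} holds or that $\Ecal^*<1/s$. Then, almost surely,
 \begin{align}
  \limsup_{m\to\infty}\Elow(\fh)\le\max\{\Ecal^*,\,1/s\}.
  \label{eq:upper1}
 \end{align}
 If both labels have probability greater than $1/s$, then also, almost surely,
 \begin{align}
  \limsup_{m\to\infty}\Ecal(\fh+\bh)\le\max\{\Ecal^*,\,2/s-\Ecal^*\}.
  \label{eq:upper2}
 \end{align}
 Both statements remain true if Step 1 uses, at sample size $m$, a loss $\ell_m$ such that
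 $\ell_m\to\ell$ pointwise.
\end{theorem}
For $s=\infty$, \eqref{eq:step2} and \eqref{eq:upper1} give consistency for every distribution. By
\eqref{eq:upper2}, the solution $\fh+\bh$ is then itself strongly consistent as soon as both labels
occur, so the second sample can be omitted.

We do not prove or use convergence of $\Rcal(\gh,\rh)$, which is the step in \cite{KTS} that ties
$\lambda_m$ to the growth of $\ell$. If $\rh$ stays bounded, we apply Theorem~\ref{thm:calib} to a
clipped version of $\gh$. Clipping is a standard device; see \cite{BTr,SHS}. If $\rh$ diverges, we
bound the average of $\Ecal(\gh+t)$ over $t\in[-\rh,\rh]$.

\section{Necessity of the Conditions}
\label{sec:lower}
In this section, $\Xcal$ is an arbitrary uncountable compact metric space, for instance a cube.
Our lower bounds concern $\Elow(\fh)$, so they apply to every way of choosing the bias.

We first show that the term $1/s$ in \eqref{eq:upper1} cannot be reduced for any loss, kernel or
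noise level. The proof is in Appendix~\ref{app:floor}.
\begin{theorem}
 \label{thm:floor}
 Let $s<\infty$ and $\lambda_m\to\infty$. For every universal kernel, every $e\in[0,1/s)$ and every
 $\eps>0$, there is a finitely supported $P$ with $P(Y=+1)=1/2$ and $\Ecal^*=e$ such that
 $\liminf_m\Elow(\fh)\ge1/s-\eps$ almost surely.
\end{theorem}

We say that the algorithm \emph{fails} on $P$ if there are $\delta>0$ and a deterministic
subsequence of sample sizes along which $\liminf\Elow(\fh)\ge\Ecal^*+\delta$ almost surely. Failure
excludes consistency. The next theorem is proved in Appendix~\ref{app:fail}.
\begin{theorem}
 \label{thm:fail}
 \begin{enumerate}
  \item If $s<\infty$ or $\liminf\lambda_m<\infty$, then for every universal kernel the algorithm
  fails on a distribution with $\Ecal^*=0$.
  \item If $\lambda_m\to\infty$ and Assumption~\ref{as:diff} is violated, then for every universal
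  kernel the algorithm fails on a distribution with $\Ecal^*\ge1/s$.
  \item If $s=\infty$, Assumption~\ref{as:diff} holds and $\limsup\lambda_m/\sqrt m=\infty$, then
  for some universal kernel the algorithm fails on a distribution with $\Ecal^*=1/4$.
 \end{enumerate}
\end{theorem}

Our main theorem follows.
\begin{theorem}
 \label{thm:main}
 For a loss $\ell$ and a sequence $\lambda_m>0$, the following are equivalent.
 \begin{enumerate}
  \item The algorithm is consistent for every universal kernel on $\Xcal$ and every $P$.
  \item The four conditions \eqref{eq:conditions} hold.
 \end{enumerate}
 Under these conditions, the convergence is almost sure if $n_m/\log m\to\infty$. If either
 condition on $\ell$ is violated, then no universal kernel and no sequence $\lambda_m$ make the
 algorithm consistent for every $P$.
\end{theorem}
\begin{proof}
 Sufficiency follows from Theorem~\ref{thm:upper} and \eqref{eq:step2}. Suppose that the algorithm
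 is consistent for one universal kernel and every $P$. Part 1 of Theorem~\ref{thm:fail} gives
 $s=\infty$ and $\lambda_m\to\infty$, and then part 2 gives Assumption~\ref{as:diff}. If this holds
 for every universal kernel, part 3 gives $\lambda_m=O(\sqrt m)$.
\end{proof}

In the examples below, $\lambda_m\to\infty$, $\lambda_m=O(\sqrt m)$ and $0<\nu<1$.
\begin{example}[$\nu$-SVM]
 For $\ell(z)=2z_+/\nu$ we have $s=2/\nu$ and $I_\ell=[0,\infty)$, so both conditions on the loss
 are violated. Among the distributions with a given Bayes risk below $\nu/2$, the supremum of the
 limiting error rate is exactly $\nu/2$, by Theorems~\ref{thm:upper} and \ref{thm:floor}. In this
 case \eqref{eq:upper2} is the bound $\nu-\Ecal^*$ of \cite{Steinwart03}. The algorithm also fails
 on some distribution with $\Ecal^*\ge\nu/2$.
\end{example}

\begin{example}[logistic loss]
 The loss $\ell(z)=(2/\nu)\log(1+e^z)$ satisfies Assumption~\ref{as:diff} and has $s=2/\nu$. The
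 algorithm is consistent for all distributions with Bayes risk $e$ if and only if $e\ge\nu/2$.
 Now let $\nu=\nu_m\to0$ at any rate. Translating the argument of the loss changes only $\rh$, so we
 may use $\ell_m(z)=(2/\nu_m)\log(1+\nu_me^z/2)$, which converges to $e^z$. By
 Theorem~\ref{thm:upper}, the algorithm is then consistent for every distribution.
\end{example}

\begin{example}[loss with kinks]
 Let $\ell(z)=\frac32(1+z)_++\frac12z_++\frac c2z_+^2$ with $c>0$. The kinks are at $-1$ and $0$,
 and condition (c) does not hold. We have $-1\notin I_\ell$. Also, $0\in I_\ell$ if and only if
 $\frac23+\frac1{2+cz}<1$ for some $z\in(0,1]$. Hence the algorithm is consistent for every
 distribution if and only if $c\le1$. The one-sided derivatives at the kinks do not depend on $c$,
 so no criterion based on these derivatives alone can decide consistency.
\end{example}

\section{Conclusion}
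\label{sec:conclusion}
We characterized the losses and the regularization sequences for which kernel-based learning with
uncertainty sets is consistent. For Lipschitz losses we found the exact worst-case limiting error
rate below the noise level $1/s$. This settles the question of \cite{KTS} on the hinge and logistic
losses.

Two questions are not addressed here. The condition $\lambda_m=O(\sqrt m)$ is necessary over the
class of all universal kernels, and a particular smooth kernel may tolerate faster growth. Also, we
have not derived rates of convergence, for which the exact transform \eqref{eq:Psi} is a natural
starting point.

\appendix
\section{Proof of Lemma \ref{lem:dual}}
\label{app:dual}
Put $u_p=\rho-b$ and $u_n=\rho+b$. On the feasible set, the objective is at least
\[
 \sum_{o\in\{p,n\}}\Bigl\{-u_o+\frac{|M_o|}m\,\ell(u_o-K\lambda_m)\Bigr\}.
\]
Each summand tends to infinity as $|u_o|\to\infty$, because $s|M_o|/m>1$. We may restrict $f$ to the
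span of the $k_{x_i}$, so a solution exists by compactness.

The objective is convex and continuous on $\Hcal\times\Rbb^2$. Its subgradients at a solution have
the form
\[
 \Bigl(-v(w),\ -\frac1m\sum_iw_iy_i,\ -2+\frac1m\sum_iw_i\Bigr),\qquad
 w_i\in\partial\ell(\rh-y_i\gh(x_i)).
\]
By optimality, the negative of one of them is normal to the feasible set. This means that
$w\in\Wcal$ and $\langle\fh,v(w)\rangle=\lambda_m\|v(w)\|$, which gives the formula for $\fh$. For
any $w'\in\Wcal$, the Fenchel--Young inequality bounds the optimal value below by
$-\frac1m\sum_i\ell^*(w'_i)-\langle\fh,v(w')\rangle\ge-D(w')$. Both inequalities are equalities for
$w'=w$. Hence $w$ minimizes $D$. \qed

\section{Proofs of Lemma \ref{lem:key} and Theorem \ref{thm:calib}}
\label{app:calib}
We begin with some elementary facts. The function $H$ is convex and non-decreasing in $\rho$. It is
concave in $\eta$, symmetric about $\eta=1/2$, and zero for $\eta\in\{0,1\}$. For $0<\eta<1$ the
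infimum defining $H$ is attained. By \eqref{eq:clip},
\[
 0\le\min_{|z|\le B}C(\eta,\rho,z)-H(\eta,\rho)\le\ell(\rho-B).
\]
Thus $H$ is a locally uniform limit of continuous functions, and so it is continuous on
$[0,1]\times\Rbb$. Taking for $g(x)$ the first nearly optimal $z$ in an enumeration of the
rationals, we get
\begin{align}
 \Rcal^*\le-2r+\Ebb[H(\eta(X),r)]\qquad\text{for all }r\in\Rbb.
 \label{eq:Rstar}
\end{align}
For $\eta\ge1/2$, convexity gives
$C(\eta,\rho,z)\ge2(1-\eta)\ell(\rho)+(2\eta-1)\ell(\rho-z)$, and the case $\eta<1/2$ is symmetric.
Hence, with $\eta=\eta(x)$,
\[
 C(\eta,\rho,g(x))\ge\bigl(2\min\{\eta,1-\eta\}+\beta_g(x)|2\eta-1|\bigr)\ell(\rho).
\]
The right side equals $\ell(\rho)$ when $\beta_g(x)=1$. Taking expectations, we obtain
\begin{align}
 \Rcal(g,\rho)&\ge-2\rho+(\Ecal(g)+\Ecal^*)\,\ell(\rho),\label{eq:coercive}\\
 \Rcal(g,\rho)&\ge-2\rho+\Ebb\bigl[(1-\beta_g(X))H(\eta(X),\rho)+\beta_g(X)\ell(\rho)\bigr].
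 \label{eq:split}
\end{align}

\subsection{Proof of Lemma \ref{lem:key}}
Suppose first that $\rho\in I_\ell$. Then $\ell'(\rho)$ exists and exceeds $1$. The derivative of
$C(\eta,\rho,\cdot)$ at zero is $(1-2\eta)\ell'(\rho)$, so $H(\eta,\rho)<\ell(\rho)$ for every
$\eta\ne1/2$.

Suppose now that $\rho\notin I_\ell$. Let $d(\eta)$ be the right derivative of $H(\eta,\cdot)$ at
$\rho$, so that $d(0)=d(1)=0$. For $0<\eta<1$, let $z$ be any minimizer of $C(\eta,\rho,\cdot)$.
The inequalities $H(\eta,\rho+t)\le C(\eta,\rho+t,z\pm t)$ for $t>0$ give
\begin{align}
 d(\eta)\le2\min\{\eta\,\ell'_+(\rho-z),\ (1-\eta)\,\ell'_+(\rho+z)\}.
 \label{eq:d}
\end{align}
If this minimum exceeded $1$, we would have $1/\ell'_+(\rho-z)+1/\ell'_+(\rho+z)<\eta+(1-\eta)=1$,
and so $\rho\in I_\ell$. Hence $d\le2$ everywhere. On the other hand, the optimality of $\rho$ and
bounded convergence give $\int d(\eta)\,\pi(d\eta)\ge2$. Therefore $d=2$ almost everywhere.

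Taking $u=v=\rho$ in \eqref{eq:I} shows that $\ell'_+(\rho)\le2$. If $0<\eta<1$, $\eta\ne1/2$ and
$H(\eta,\rho)=\ell(\rho)$, we may take $z=0$ in \eqref{eq:d}. This gives
$d(\eta)\le4\min\{\eta,1-\eta\}<2$. So these values of $\eta$, together with $0$ and $1$, form a
null set. \qed

\subsection{Proof of Theorem \ref{thm:calib}}
\emph{Part 1.} Suppose that $\Psi(\theta)=0$. Then there are $P_n,g_n,\rho_n$ with excess error
rate at least $\theta$ and excess loss tending to zero. We may assume that the excess loss is at
most $1$. By \eqref{eq:unbounded}, the Bayes risk of $P_n$ is at least $1/s$. So
\eqref{eq:coercive} yields
\[
 -2\rho_n+(2/s+\theta)\,\ell(\rho_n)\le\ell(0)+1 .
\]
Whether $s$ is finite or not, the left side tends to infinity as $|\rho_n|\to\infty$. Thus $\rho_n$
is bounded.

Let $\pi_n$ be the law of $(\eta(X),\beta_{g_n}(X))$ under $P_n$, a measure on the compact set
$[0,1]\times\{0,1\}$. Passing to a subsequence, we have $\rho_n\to\rho$ and $\pi_n\to\pi$ weakly.
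Define $F$ as in Lemma~\ref{lem:key} from the first marginal of $\pi$. By \eqref{eq:Rstar},
\eqref{eq:split} and the continuity of $H$,
\[
 F(\rho)+\int\beta\,\{\ell(\rho)-H(\eta,\rho)\}\,d\pi\le F(r)\qquad\text{for all }r\in\Rbb .
\]
The integrand is non-negative. Hence $\rho$ minimizes $F$, and the integral is zero.
Lemma~\ref{lem:key} now gives $\int\beta|2\eta-1|\,d\pi=0$. By \eqref{eq:excess} and weak
convergence, this integral is at least $\theta$, a contradiction.

\medskip\noindent
\emph{Part 2.} Let $\Ecal(g)-\Ecal^*\ge\theta$, and put $\tau=|2\eta(X)-1|$ and $\beta=\beta_g(X)$.
The function $\psi(\cdot,r)$ is convex, non-negative and zero at zero. So Jensen's inequality gives
$\Ebb[\beta\psi(\tau,r)]=\Ebb[\psi(\beta\tau,r)]\ge\psi(\theta,r)$. Write $q(r)=\ell(r)-2r$, whose
minimum is $-\ell^*(2)$. For $r\ge\rho$, \eqref{eq:Rstar}, \eqref{eq:split} and the monotonicity
of $\psi$ give
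\begin{align*}
 \Rcal(g,\rho)-\Rcal^*&\ge q(\rho)-q(r)+\Ebb[\psi(\tau,r)-(1-\beta)\psi(\tau,\rho)]\\
 &\ge q(\rho)-q(r)+\psi(\theta,r).
\end{align*}
The case $r=\rho$ also shows that $\Rcal(g,\rho)-\Rcal^*\ge\psi(\theta,r)$ for $r<\rho$. With
$\eta_\theta=(1+\theta)/2$, it follows that for all $r\in\Rbb$,
\[
 \Rcal(g,\rho)-\Rcal^*\ge-\ell^*(2)-q(r)+\psi(\theta,r)=2r-H(\eta_\theta,r)-\ell^*(2).
\]
Since
\[
 \sup_r\{2r-H(\eta_\theta,r)\}=\sup_{u,v}\{u+v-\eta_\theta\ell(u)-(1-\eta_\theta)\ell(v)\},
\]
the supremum of the lower bound over $r$ is the right side of \eqref{eq:Psi}. Equality is attained
on a one-point input space with $\eta=(1-\theta)/2$, $g=0$ and $2\in\partial\ell(\rho)$. \qed

\section{Proofs of Lemmas in Section \ref{sec:upper}}
\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:approx}}
By \eqref{eq:clip}, $\Rcal([g]_B,\rho)\le\Rcal(g,\rho)+\ell(\rho-B)$. So $\Rcal^*$ is the infimum
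over bounded $g$. A measurable function bounded by $B$ is an $L^1(P)$-limit of continuous functions
bounded by $B$, and these are uniform limits of elements of $\Hcal$. Since $\ell$ is Lipschitz on
bounded intervals, $\Rcal(\cdot,\rho)$ converges under both approximations. \qed

\subsection{Proof of Lemma \ref{lem:uniform}}
Put $\Lambda=A\sqrt m$. Fix $\gamma>0$ and $y\in\{+1,-1\}$, and let $r(t)=\min\{1,(1-t/\gamma)_+\}$.
We first show that almost surely
\begin{align}
 \Delta_{m,y}:=\sup_{\|f\|\le\Lambda,\ a\in\Rbb}(\Ebb-\Ehat)\bigl[\ind{Y=y}\,r(f(X)+a)\bigr]
 \longrightarrow0 .
 \label{eq:ramp}
\end{align}
The supremum is non-negative, and it is unchanged if we require $|a|\le K\Lambda+\gamma$.

Let $\eps>0$. The set $\{k_x:x\in\Xcal\}$ is compact, so it lies within distance $\eps$ of a
subspace $V\subset\Hcal$ of some finite dimension $d$. Decompose $f=f_1+h$ with $f_1\in V$ and
$h\perp V$. The functions $f_1+a$ have an $\eps$-net in the supremum norm with $O(m^{(d+1)/2})$
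elements. For an element $g_0$ of the net, let
\[
 Z(g_0)=\sup_{h\perp V,\ \|h\|\le\Lambda}(\Ebb-\Ehat)\bigl[\ind{Y=y}\,r(g_0(X)+h(X))\bigr].
\]
We use two standard inequalities \cite[Lemmas 26.2 and 26.9]{SB}. The expected supremum is at most
twice the Rademacher average, and composing each coordinate with an $L$-Lipschitz map multiplies
that average by at most $L$. With independent random signs $\sigma_i$ and the projection $\Pi$ onto
$V^\perp$, they give
\[
 \Ebb[Z(g_0)]\le\frac{2\Lambda}{\gamma m}\,\Ebb\Bigl\|\sum_{i=1}^m\sigma_i\Pi k_{x_i}\Bigr\|
 \le\frac{2A\eps}\gamma .
\]
Changing one sample changes $Z(g_0)$ by at most $1/m$. By McDiarmid's inequality
\cite[Theorem 9.2]{DGL}, $Z(g_0)$ exceeds its mean by $\eps$ with probability at most
$e^{-2m\eps^2}$. A union bound over the net and the Borel--Cantelli lemma give
$\limsup\Delta_{m,y}\le2A\eps/\gamma+\eps+\eps/\gamma$ almost surely. Letting $\eps\to0$ along a
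sequence proves \eqref{eq:ramp}.

Now let $\|f\|\le\Lambda$, $U=Y(f(X)+b)$ and $\Delta_m=\Delta_{m,+1}+\Delta_{m,-1}$. For all $t$,
\[
 P(U\le t)\le\Ebb[r(U-t)]\le\Ehat[r(U-t)]+\Delta_m\le\Ehat\bigl[\ind{U-\gamma\le t}\bigr]+\Delta_m .
\]
Each $\phi\in\Phi$ satisfies $\phi(u)=\phi(\infty)+\int\ind{u\le t}\,|\phi'(t)|\,dt$ and
$\int|\phi'|\le1$. Integrating the last display against $|\phi'|$, we obtain
\[
 \Ebb[\phi(U)]\le\Ehat[\phi(U-\gamma)]+\Delta_m\le\Ehat[\phi(U)]+\gamma+\Delta_m .
\]
The lemma follows by letting $\gamma\to0$ along a sequence. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}
We treat the general case $\ell_m\to\ell$. The convergence is locally uniform, since the functions
are finite and convex. If a label has probability at most $1/s$, a constant classifier shows that
$\Elow(\fh)\le1/s$. So we assume that both probabilities exceed $1/s$.

For $0<s'<s$, choose $c\ge1$ with $\ell(c)-\ell(c-1)>s'$. For large $m$, the same inequality holds
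for $\ell_m$. By convexity and non-negativity,
\begin{align}
 \ell_m(z)\ge s'(z_+-c)\qquad\text{for all }z\in\Rbb.
 \label{eq:linear}
\end{align}
In particular, the slope of $\ell_m$ is eventually at least $s'$. Lemma~\ref{lem:dual} and the law
of large numbers show that \eqref{eq:primal} almost surely has a solution for all large $m$.

Let $J_m=-2\rh+\Ehat[\ell_m(\rh-Y\gh(X))]$ be the optimal value. Comparison with the point
$(0,0,0)$ gives $-2\rh\le J_m\le\ell_m(0)$, so $\rh$ is bounded below. Each fixed $f\in\Hcal$ is
bounded and eventually feasible. Applying the law of large numbers to a minimizing sequence from
Lemma~\ref{lem:approx}, we get, almost surely,
\begin{align}
 \limsup_{m\to\infty}J_m\le\Rcal^* .
 \label{eq:value}
\end{align}
Fix a sample path on which these facts hold, together with Lemma~\ref{lem:uniform} for
$A=\sup_m\lambda_m/\sqrt m$. Every subsequence has a further subsequence on which $\rh$ either
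tends to infinity or stays bounded. It suffices to prove \eqref{eq:upper1} and \eqref{eq:upper2}
in these two cases.

\medskip\noindent
\emph{Case 1: $\rh\to\infty$.} Define $\phi_m(t)=\min\{1,(\rh-t)_+/(2\rh)\}$, which eventually
belongs to $\Phi$. From \eqref{eq:linear} and $J_m\le\ell_m(0)$,
\[
 \Ehat[\phi_m(Y\gh(X))]\le\frac{2\rh+\ell_m(0)+s'c}{2s'\rh}\longrightarrow\frac1{s'} .
\]
Put $e_m=\Ebb[\phi_m(Y\gh(X))]$. Using Lemma~\ref{lem:uniform} and letting $s'\to s$, we get
$\limsup e_m\le1/s$. By Fubini's theorem,
\[
 e_m=\frac1{2\rh}\int_{-\rh}^{\rh}\Ecal(\gh+t)\,dt\ge\Elow(\fh),
\]
which proves \eqref{eq:upper1}. For each $x$, the signs of $\gh(x)+t$ and $\gh(x)$ agree on at
least half of the interval $[-\rh,\rh]$. So \eqref{eq:excess} gives
$e_m-\Ecal^*\ge\frac12(\Ecal(\gh)-\Ecal^*)$, which proves \eqref{eq:upper2}.

\medskip\noindent
\emph{Case 2: $|\rh|\le\bar\rho$.} Here $J_m\ge-2\bar\rho$, so $\Rcal^*$ is finite by
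\eqref{eq:value}. Then $\Ecal^*\ge1/s$ by \eqref{eq:unbounded}, and the hypothesis of the theorem
gives Assumption~\ref{as:diff}. Fix $B>0$. The functions $t\mapsto\ell(\rh-[t]_B)$ belong to a fixed
multiple of $\Phi$. We apply in turn Lemma~\ref{lem:uniform}, the locally uniform convergence of
$\ell_m$, inequality \eqref{eq:clip} for $\ell_m$, and \eqref{eq:value}:
\begin{align*}
 \Rcal([\gh]_B,\rh)&\le-2\rh+\Ehat\bigl[\ell(\rh-[Y\gh(X)]_B)\bigr]+o(1)\\
 &=-2\rh+\Ehat\bigl[\ell_m(\rh-[Y\gh(X)]_B)\bigr]+o(1)\\
 &\le J_m+\ell_m(\bar\rho-B)+o(1)\ \le\ \Rcal^*+\ell(\bar\rho-B)+o(1).
\end{align*}
Clipping does not change the sign. If $\Ecal(\gh)-\Ecal^*\ge\theta>0$ held infinitely often, we
would have $\Psi(\theta)\le\ell(\bar\rho-B)$ for every $B$. This contradicts
Theorem~\ref{thm:calib}. Hence $\Ecal(\gh)\to\Ecal^*$, and both bounds follow from
$\Elow(\fh)\le\Ecal(\gh)$. \qed

\section{Proof of Theorem \ref{thm:floor}}
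\label{app:floor}
We construct many pairs of nearby points with opposite labels, such that a threshold on $\fh$
splits at most one pair.

\medskip\noindent
\emph{The distribution.} Choose $N$ with $(1-1/N)^2/s>\max\{e,\,1/s-\eps\}$. Only countably many
points of $\Xcal$ are isolated, so there are distinct non-isolated points $z_1,\dots,z_N$. Let
$\Gamma$ be their Gram matrix and $\mathbf 1=(1,\dots,1)^T$. Put
$c=\kappa\Gamma^{-1}((1,\dots,N)^T+a\mathbf 1)$. We choose $a$ so that $\sum_jc_j=0$, and then
$\kappa>0$ so that $|c_j|\le N^{-2}$. The function $u=\sum_jc_jk_{z_j}$ satisfies
$u(z_{j+1})-u(z_j)=\kappa$. Define
\begin{align*}
 p_j&=\frac1N+c_j, & P_j&=\frac{p_j}s+\Bigl(\frac12-\frac1s\Bigr)\ind{j=N},\\
 q_j&=\frac1N, & Q_j&=\frac{q_j}s+\Bigl(\frac12-\frac1s\Bigr)\ind{j=1}.
\end{align*}
Then $\sum_jP_j=\sum_jQ_j=1/2$ and $\min\{P_j,Q_j\}\ge(1-1/N)/(Ns)$.

Let $\delta\in(0,1)$ be a small number to be fixed below. Choose $z'_j$ with
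$\|k_{z'_j}-k_{z_j}\|\le\delta$ such that all $2N$ points are distinct. Let $P$ put the mass $P_j$
on $(z_j,+1)$, the mass $tQ_j$ on $(z_j,-1)$, and the mass $(1-t)Q_j$ on $(z'_j,-1)$. The Bayes risk
is $\sum_j\min\{P_j,tQ_j\}$. It is zero at $t=0$ and exceeds $e$ at $t=1$, so we can choose $t$ with
$\Ecal^*=e$.

\medskip\noindent
\emph{The solution.} Work on a sample path on which all frequencies converge. As $1/2>1/s$,
Lemma~\ref{lem:dual} eventually provides weights $w$. Put $v=v(w)$. The positive samples at $z_j$
form the $j$th positive group, and the negative samples at $z_j$ or $z'_j$ form the $j$th negative
group. The total weight of a group is the sum of $w_i/m$ over its members.

Let $w'\in\Wcal$ be constant on each group, with total weights $(1-\delta)p_j+2\delta P_j$ and
$(1-\delta)q_j+2\delta Q_j$, respectively. The limits of its coordinates are at most
$(1-\delta)s+2\delta<s$, so $\ell^*(w'_i)$ stays bounded. Also
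$\|v(w')\|\le\|u\|+2K\delta+\delta$. From $D(w)\le D(w')$, $\ell^*\ge-\ell(0)$ and
$\lambda_m\to\infty$, we get
\begin{align}
 \limsup\|v\|\le\|u\|+(2K+1)\delta .
 \label{eq:norm}
\end{align}

Let $\alpha_j$ and $\beta_j$ be the total weights of the $j$th positive and negative groups under
$w$. Since $w_i\le s$, we have $\alpha_j\le p_j+o(1)$ for $j<N$ and $\beta_j\le q_j+o(1)$ for $j>1$.
Therefore
\begin{align*}
 \sum_j\alpha_ju(z_j)&=u(z_N)-\kappa\sum_{j<N}\alpha_j(N-j)\ge\sum_jp_ju(z_j)-o(1),\\
 \sum_j\beta_ju(z_j)&=u(z_1)+\kappa\sum_{j>1}\beta_j(j-1)\le\sum_jq_ju(z_j)+o(1).
\end{align*}
As $\sum_j(p_j-q_j)u(z_j)=\|u\|^2$, it follows that
$\liminf\langle u,v\rangle\ge\|u\|^2-\delta\|u\|$. Together with \eqref{eq:norm}, this gives
\[
 \limsup\|v-u\|^2\le4(K+1)\delta\|u\|+(2K+1)^2\delta^2 .
\]
For $z\in\{z_j,z'_j\}$ we have $|v(z)-u(z_j)|\le K\|v-u\|+\delta\|u\|$. Since $u$ does not depend on
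$\delta$, we can fix $\delta$ so that this is eventually less than $\kappa/2$.

Then $v\ne0$, and $\fh$ is a positive multiple of $v$. Both values of $\fh$ on $\{z_j,z'_j\}$ are
smaller than both values on $\{z_{j+1},z'_{j+1}\}$. So, for any $b$, the points $z_j$ and $z'_j$
receive the same label for at least $N-1$ indices $j$. Each such index contributes at least
$\min\{P_j,Q_j\}$ to the error rate. Hence $\Elow(\fh)\ge(1-1/N)^2/s$ for all large $m$. \qed

\section{Proof of Theorem \ref{thm:fail}}
\label{app:fail}
\subsection{Finite slope or bounded norm}
The distribution below has $P(Y=+1)=1/2$. We first bound the weights of Lemma~\ref{lem:dual} by a
constant $W$ that is the same for all such distributions. If $s<\infty$, take $W=s$. Otherwise, pass
to a subsequence with $\lambda_m\le\Lambda$, and choose $t_0$ with $\ell'_-(t_0)>3$. Eventually each
label has frequency at least $1/3$, so each class contains a sample with $w_i\le3$. For this sample,
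$\rh-y_i\gh(x_i)<t_0$. Within a class, these arguments differ by at most $2K\Lambda$. So we can take
$W=\ell'_+(t_0+2K\Lambda)$.

Let $z_1\ne z_2$ be non-isolated points and $u=k_{z_1}-k_{z_2}$. Then $u(z_1)-u(z_2)=\|u\|^2>0$. By
continuity, there are two further points $z'_1,z'_2$ with $u(z'_1)-u(z'_2)\ge\|u\|^2/2$. Choose
$\delta\in(0,1/2)$ with $16K^2W\delta<\|u\|^2/2$. Let $P$ put the mass $1/2-\delta$ on each of
$(z_1,+1)$ and $(z_2,-1)$, and the mass $\delta$ on each of $(z'_1,-1)$ and $(z'_2,+1)$. Then
$\Ecal^*=0$.

Almost surely, each of the two light atoms eventually has frequency at most $2\delta$, and hence
total weight at most $2W\delta$. Then $v=v(w)$ satisfies $\|v-u\|\le8KW\delta$, and
\[
 v(z'_1)-v(z'_2)\ge\|u\|^2/2-16K^2W\delta>0 .
\]
So $\fh(z'_1)>\fh(z'_2)$, and every bias misclassifies one of these two points. Thus
$\Elow(\fh)\ge\delta$. \qed

\subsection{A kink in $I_\ell$}
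Let $\rho_0\in I_\ell$ and $\partial\ell(\rho_0)=[a_-,a_+]$ with $a_-<a_+$. We call a pair
$(\eta,h)$ with $0<\eta<1$ \emph{admissible} if there is a $z$ with
\[
 h\in\eta\,\partial\ell(\rho_0-z)\ \cap\ (1-\eta)\,\partial\ell(\rho_0+z).
\]
This intersection is non-empty exactly when $z$ minimizes $C(\eta,\rho_0,\cdot)$.

\medskip\noindent
\emph{Stability.} Let $(\eta,h)$ be admissible through $z$, and let $0<\eta'<1$. We claim that
$(\eta',h')$ is admissible for some $h'$ between $A_1=h\eta'/\eta$ and $A_2=h(1-\eta')/(1-\eta)$.
Let $z'$ minimize $C(\eta',\rho_0,\cdot)$. The intervals $L_1=\eta'\partial\ell(\rho_0-z')$ and
$L_2=(1-\eta')\partial\ell(\rho_0+z')$ have a common point $h''$. If $z'>z$, the monotonicity of
$\partial\ell$ gives $A_2\le h''\le A_1$. If $z'<z$, it gives $A_1\le h''\le A_2$. If $z'=z$, then
$A_1\in L_1$ and $A_2\in L_2$, so the median of $A_1,A_2,h''$ lies in $L_1\cap L_2$. This proves the
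claim. In particular, $h'\to h$ as $\eta'\to\eta$.

\medskip\noindent
\emph{The distribution.} If $u+v=2\rho_0$, and $\alpha\in\partial\ell(u)$ and
$\beta\in\partial\ell(v)$ are positive, then $h=(1/\alpha+1/\beta)^{-1}$ and $\eta=h/\alpha$ form an
admissible pair. Since $\rho_0\in I_\ell$, there is an admissible pair $(\eta_3,h_3)$ with $h_3>1$.
Next take $u$ with $1/2\in\partial\ell(u)$. As $\ell'_+(\rho_0)>1$, we have $u\le\rho_0$ and
$\ell'_+(2\rho_0-u)>0$. This gives an admissible pair $(\eta_4,h_4)$ with $h_4<1/2$.

Put $h_1=h_2=(a_-+a_+)/4$, $\eta_1=1/2+\eps$ and $\eta_2=1/2-\eps$, with $\eps>0$ so small that
\begin{align}
 \frac{h_j}{\eta_j},\ \frac{h_j}{1-\eta_j}\in(a_-,a_+),\qquad j=1,2 .
 \label{eq:interior}
\end{align}
These two pairs are admissible through $z=0$. Since $h_4<1<h_3$, there is a positive probability
vector $(\pi_1,\dots,\pi_4)$, with $\pi_1=\pi_2$ small, such that $\sum_j\pi_jh_j=1$. Take distinct
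points $\xi_1,\dots,\xi_4\in\Xcal$, and define $P$ by $P(X=\xi_j)=\pi_j$ and $\eta(\xi_j)=\eta_j$.
Admissibility implies $h_j\le s\min\{\eta_j,1-\eta_j\}$, so $\Ecal^*\ge1/s$.

\medskip\noindent
\emph{The solution.} The empirical values $\widehat\pi_j$ and $\widehat\eta_j$ converge almost surely
to $\pi_j$ and $\eta_j$. For $j=3,4$, choose $\widehat h_j\to h_j$ with
$(\widehat\eta_j,\widehat h_j)$ admissible. Define $\widehat h_1=\widehat h_2$ by
$\sum_j\widehat\pi_j\widehat h_j=1$. Then $\widehat h_1\to h_1$, so \eqref{eq:interior} eventually
holds for the empirical values, and all four pairs are admissible.

Put $\alpha_j=\widehat h_j/\widehat\eta_j$ and $\beta_j=\widehat h_j/(1-\widehat\eta_j)$. For any
$g$ and $\rho$, the Fenchel--Young inequality gives
\[
 -2\rho+\sum_j\widehat\pi_jC(\widehat\eta_j,\rho,g(\xi_j))
 \ge-\sum_j\widehat\pi_j\{\widehat\eta_j\ell^*(\alpha_j)+(1-\widehat\eta_j)\ell^*(\beta_j)\},
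\]
because the terms linear in $\rho$ and $g$ cancel. The left side is the objective of
\eqref{eq:primal}. Equality holds if and only if
\begin{align}
 \alpha_j\in\partial\ell(\rho-g(\xi_j)),\qquad\beta_j\in\partial\ell(\rho+g(\xi_j)),
 \qquad j=1,\dots,4 .
 \label{eq:slack}
\end{align}
By admissibility, \eqref{eq:slack} holds for $\rho=\rho_0$ and $g(\xi_j)=\widehat z_j$, where
$\widehat z_j$ is a suitable minimizer of $C(\widehat\eta_j,\rho_0,\cdot)$. These minimizers stay
bounded, since $\min\{\widehat\eta_j,1-\widehat\eta_j\}\,\ell(\rho_0+|\widehat z_j|)\le\ell(\rho_0)$.
So they are interpolated by functions of bounded norm in $\Hcal$, which are eventually feasible.

Hence \eqref{eq:primal} eventually has a solution, and every solution satisfies \eqref{eq:slack}. A
number in $(a_-,a_+)$ is a subgradient of $\ell$ only at $\rho_0$. Thus
$\rh\pm\gh(\xi_j)=\rho_0$ for $j=1,2$, and so $\gh(\xi_1)=\gh(\xi_2)=0$. Every bias assigns the same
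label to $\xi_1$ and $\xi_2$. By \eqref{eq:excess}, $\Elow(\fh)\ge\Ecal^*+2\eps\pi_1$. \qed

\subsection{Norm bounds beyond $\sqrt m$}
We construct a kernel for which, along a subsequence, the algorithm behaves like a histogram rule
with about one sample per cell.

\medskip\noindent
\emph{The kernel.} Being uncountable, $\Xcal$ contains a homeomorphic copy $S$ of
$\{0,1\}^{\mathbb N}$. Consider the functions in $C(\Xcal)$ whose restriction to $S$ is locally
constant. They form an algebra containing the constants, and they separate points by the Tietze
theorem. By the Stone--Weierstrass theorem, this algebra contains a sequence $e_1,e_2,\dots$ with
$\|e_j\|_\infty\le1$ whose span is dense in $C(\Xcal)$.

Put $a_1=1$ and $d_0=0$. Given $a_j$ and $d_{j-1}$, choose a sample size $m_j$ such that
\[
 a_j\lambda_{m_j}^2\ge j^2m_j,\qquad d_j:=\lfloor\log_2m_j\rfloor>d_{j-1},
\]
and such that $e_j$ is constant on each cylinder of length $d_j$ in $S$. This is possible because
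$\limsup\lambda_m^2/m=\infty$. Then set $a_{j+1}=\min\{a_j/2,\,(4j\lambda_{m_j})^{-2}\}$.

Let $\Ccal_j$ be the set of the $2^{d_j}$ cylinders of length $d_j$, which we call cells. For each
$j$, choose continuous functions $\varphi_c:\Xcal\to[0,1]$, $c\in\Ccal_j$, with disjoint supports and
with $\varphi_c=1$ on $c$. Define
\[
 k(x,x')=\sum_{j\ge1}a_j\Bigl\{e_j(x)e_j(x')+\sum_{c\in\Ccal_j}\varphi_c(x)\varphi_c(x')\Bigr\}.
\]
The $j$th term is bounded by $2a_j$, so $k$ is continuous. The space $\Hcal$ contains every $e_j$, so
$k$ is universal. At the sample size $m_j$, the ball $\|f\|\le\lambda_{m_j}$ has two properties.
\begin{itemize}
 \item[(i)] Every function $\Ccal_j\to[-j,j]$ is realized on $S$ by an element of the ball. Indeed,
 $\|\sum_ct_c\varphi_c\|^2\le\sum_ct_c^2/a_j\le j^2m_j/a_j$ when $|t_c|\le j$.
 \item[(ii)] Every element of the ball varies by at most $1/j$ on each cell of $\Ccal_j$. Indeed, for
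 $x,x'$ in one cell, the first $j$ terms do not contribute to $\|k_x-k_{x'}\|^2$, which is
 therefore at most $\sum_{i>j}8a_i\le(j\lambda_{m_j})^{-2}$.
\end{itemize}

\noindent
\emph{The distribution.} Let $X$ be uniform on $S$, and let $S_+$ and $S_-$ be the two cylinders of
length one. Put $\eta=3/4$ on $S_+$ and $\eta=1/4$ on $S_-$, so that $\Ecal^*=1/4$. Write $m=m_j$ and
$N=2^{d_j}$, so that $N\le m<2N$. We count three kinds of cells:
\begin{itemize}\itemsep0pt
 \item cells in $S_+$ containing exactly one sample, whose label is negative;
 \item cells in $S_-$ containing exactly one sample, whose label is positive;
 \item cells containing exactly two samples, with opposite labels.
\end{itemize}
The first two counts have mean $\frac m8(1-1/N)^{m-1}$, and the third has mean
$\frac{3m(m-1)}{16N}(1-1/N)^{m-2}$. As $(1-1/N)^{2N}\ge1/16$, each mean is at least $N/200$. Put
$\gamma=1/400$. One sample affects each count by at most $2$. By McDiarmid's inequality, a count is
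below $\gamma N$ with probability at most $e^{-\gamma^2N/4}$. Since $N\ge2^j$, almost surely all three
counts are at least $\gamma N$ for all large $j$. Fix such a sample path.

\medskip\noindent
\emph{The solution.} Let $\Rcal_j,\Rcal_j^*,\Ecal_j,\Ecal_j^*$ refer to the empirical distribution of
the pair (cell, label), on the input space $\Ccal_j$. The cells of the third kind give
$\Ecal_j^*\ge\gamma/2$. By \eqref{eq:coercive}, $\Rcal_j(g,\rho)\ge-2\rho+\gamma\ell(\rho)$. As
$s=\infty$, the value $\Rcal_j^*$ is finite, and there is a $\bar\rho$ independent of $j$ such that
$\Rcal_j(g,\rho)\le\ell(0)+1$ implies $\rho\le\bar\rho$. Clip a minimizing sequence of $\Rcal_j$ at the
level $j$. By (i) and \eqref{eq:clip}, the optimal value of \eqref{eq:primal} is at most
$\Rcal_j^*+\ell(\bar\rho-j)$.

Call a cell with exactly one sample \emph{exceptional} if $\sign(\gh)$ differs from the label of
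that sample at some point of the cell. For an exceptional cell $c$, let $x_c$ be such a point. For
the other cells, let $x_c\in c$ be arbitrary. Put $\bar g(c)=\gh(x_c)$. By (ii) and the monotonicity
of $\ell$,
\[
 \Rcal_j(\bar g,\rh-1/j)\le\Rcal_j^*+\ell(\bar\rho-j)+2/j .
\]
The function $\Psi$ does not depend on the distribution, so Theorem~\ref{thm:calib} gives
$\Ecal_j(\bar g)-\Ecal_j^*\to0$. Each exceptional cell contributes $1/m$ to this difference. Hence
there are only $o(N)$ exceptional cells.

For large $j$, it follows that $\gh<0$ on a subset of $S_+$ of probability at least $\gamma/2$, and
$\gh\ge0$ on a subset of $S_-$ of probability at least $\gamma/2$. The sign of $\gh+t$ differs from
the Bayes rule on the first set if $t<0$, and on the second set if $t\ge0$. By \eqref{eq:excess},
$\Elow(\fh)\ge\Ecal^*+\gamma/4$. \qed

\begin{thebibliography}{99}\itemsep0pt
\bibitem{BJM} P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk
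bounds. \emph{J. Amer. Statist. Assoc.}, 101:138--156, 2006.
\bibitem{BTr} P.~L. Bartlett and M.~Traskin. AdaBoost is consistent. \emph{J. Mach. Learn. Res.},
8:2347--2368, 2007.
\bibitem{BT} A.~Ben-Tal and M.~Teboulle. Expected utility, penalty functions, and duality in
stochastic nonlinear programming. \emph{Management Science}, 32:1445--1466, 1986.
\bibitem{BB} K.~P. Bennett and E.~J. Bredensteiner. Duality and geometry in SVM classifiers. In
\emph{Proc. ICML}, 2000.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern
Recognition}. Springer, 1996.
\bibitem{Fan} Y.~Fan, S.~Lyu, Y.~Ying, and B.-G. Hu. Learning with average top-$k$ loss. In
\emph{Proc. NIPS}, 2017. arXiv:1705.08826.
\bibitem{KTS} T.~Kanamori, A.~Takeda, and T.~Suzuki. A conjugate property between loss functions and
uncertainty sets in classification problems. arXiv:1204.6583, 2012. Conference version in
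\emph{Proc. COLT}, 2012. Numbering refers to the arXiv version.
\bibitem{KTSj} T.~Kanamori, A.~Takeda, and T.~Suzuki. Conjugate relation between loss functions and
uncertainty sets in classification problems. \emph{J. Mach. Learn. Res.}, 14:1461--1504, 2013.
\bibitem{KP} V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the
generalization error of combined classifiers. \emph{Ann. Statist.}, 30:1--50, 2002.
\bibitem{Lee} J.~Lee, S.~Park, and J.~Shin. Learning bounds for risk-sensitive learning. In
\emph{Proc. NeurIPS}, 2020. arXiv:2006.08138.
\bibitem{Scholkopf} B.~Sch\"olkopf, A.~J. Smola, R.~C. Williamson, and P.~L. Bartlett. New support
vector algorithms. \emph{Neural Computation}, 12:1207--1245, 2000.
\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge
University Press, 2014.
\bibitem{Steinwart03} I.~Steinwart. On the optimal parameter choice for $\nu$-support vector
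machines. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 25:1274--1284, 2003.
\bibitem{Steinwart05} I.~Steinwart. Consistency of support vector machines and other regularized
kernel classifiers. \emph{IEEE Trans. Inform. Theory}, 51:128--142, 2005.
\bibitem{SHS} I.~Steinwart, D.~Hush, and C.~Scovel. An oracle inequality for clipped regularized
risk minimizers. In \emph{Proc. NIPS}, 2006.
\bibitem{Zhang} T.~Zhang. Statistical behavior and consistency of classification methods based on
convex risk minimization. \emph{Ann. Statist.}, 32:56--85, 2004.
\end{thebibliography}

\end{document}
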